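# Matchings and the Size of Marginal-Preserving Upper Bounds on the Network Recourse Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that some link capacities in a minimum cost flow problem are independent random variables with finitely many values. We ask how few scenarios can replace their joint distribution, if every capacity must keep its own distribution and the expected optimal cost must not decrease, whatever the costs, supplies and deterministic links. The answer is governed by the number $Z$ of matchings among the random links, a link with $r+1$ values being counted as $r$ parallel edges. For generic probabilities at least $Z$ scenarios are needed, even if negative weights are allowed. Conversely, $Z$ scenarios suffice for all probabilities on a forest, and for a nonempty open set of probabilities on every graph. If the graph is bipartite, or is simple with two-valued capacities, then $64^\tau Z$ scenarios always suffice, where $\tau$ is the vertex cover number. In a transportation problem whose links share the same two-point probabilities, the minimum is exactly $2^\nu$, where $\nu$ is the size of a largest matching.

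## 1 Introduction

In a two-stage stochastic program with network recourse, a first-stage decision is judged by the expected value of a minimum cost flow problem. With many independent capacities, this expectation has too many terms to evaluate. A common remedy is to substitute a smaller distribution that is guaranteed to overestimate it. Such a substitute is most useful when it does not depend on the other data of the network, since it then serves for every first-stage decision.

The Edmundson–Madansky bound [11] moves each capacity to its extreme values, and uses $2^m$ scenarios for $m$ random links. Donohue and Birge [2] tie together the links that share an initial node, or those that share a terminal node. This leaves $2^k$ scenarios for $k$ such nodes, after the probabilities in each group are rounded to a common value. The network property behind their bound belongs to the theory of substitutes and complements of Gale and Politof [4] and Granot and Veinott [5].

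Other bounds save work by evaluating the function outside the range of the capacities (Birge and Wets [1]), or by restricting the recourse in the particular network at hand (Wallace [16], Frantzeskakis and Powell [3]). Surveys are given in [10] and [13]. I know of no earlier result on how small a bound of the Donohue–Birge type can be.

This paper studies that question for bounds which preserve the distribution of each capacity. Every such bound must leave the links of every matching mutually independent. For generic probabilities, it therefore needs at least one scenario per matching. Koller and Megiddo [7] showed that independence conditions can be met with about one sample point per condition, but a distribution obtained that way need not give an upper bound. We construct distributions that do, and whose sizes meet or approach the number of matchings.

The constructions use both ends of a link, and can be much smaller than any grouping by nodes. Consider the complete graph on $n$ nodes with generic two-point capacities. Grouping without rounding needs at least $n!$ scenarios, whereas the minimum is $\sqrt{n!}$ up to a factor exponential in $n$. On the other hand, the Donohue–Birge bound has the least possible size in a transportation problem with common two-point probabilities and a perfect matching of random links.

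Section 2 formulates the problem. Section 3 proves the lower bounds, Section 4 gives the constructions, and Section 5 gives examples.

## 2 Formulation of the Scenario Problem

Let $R$ be a directed graph without loops, having $n$ nodes and $m\ge1$ links. The capacities $\Phi_e$ of its links are independent. The capacity $\Phi_e$ takes the values
$$0\le a_{e,0}<a_{e,1}<\dots<a_{e,r_e},\qquad r_e\geq 1,$$
each with positive probability. Put $p_{e,t}=\Pr(\Phi_e\ge a_{e,t})$ for $1\le t\le r_e$. Let $\Omega$ be the set of possible capacity vectors, or *scenarios*, and let $\pi$ be the distribution of $\Phi$.

Embed $R$ in any finite network, with node-link incidence matrix $B$, whose other links have fixed finite capacities $u_e$. For costs $c$ and supplies $b$, let
$$f(\phi)=\min\{cx:\ Bx=b,\ \ 0\le x_e\le\phi_e\ (e\in R),\ \ 0\le x_e\le u_e\ (e\notin R)\}.$$
Let $\mathcal F$ be the class of all such *network recourse functions* that are finite on $\Omega$. Deleting some possible values of a capacity gives a network recourse function of a smaller instance. A link left with one value is treated as fixed.

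For weights $\mu$ on $\Omega$, write $\mu(f)=\sum_\phi\mu(\phi)f(\phi)$.

**Definition:** A *signed rule* is a real weight function $\mu$ on $\Omega$ that has the same one-dimensional marginals as $\pi$ and satisfies
$$\pi(f)\le\mu(f)\qquad\text{for all }f\in\mathcal F.\tag{1}$$
It is a *rule* if $\mu\ge0$. Its *size* is the number of scenarios of nonzero weight. The least sizes of a rule and of a signed rule are $N$ and $N^\pm$.

Clearly $N^\pm\le N$. The marginal condition says that the bound is exact for functions of a single capacity. Other bounded distributions can first be replaced by their two-point Edmundson–Madansky distributions, giving $r_e=1$.

Let $\Gamma$ be the undirected multigraph with $r_e$ parallel edges $(e,1),\dots,(e,r_e)$ between the ends of each link $e$. A *matching* is a set of edges no two of which share a node. We use the following notation.

- $Z=Z(\Gamma)$ is the number of matchings, including the empty one.
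- $\nu$ is the largest size of a matching.
- $\tau\le\min\{n,2\nu\}$ is the smallest number of nodes meeting all edges.

For a node $v$ and an edge $h=uv$,
$$Z(\Gamma)=Z(\Gamma-v)+\sum_{\text{edges }vw}Z(\Gamma-v-w),\qquad Z(\Gamma)=Z(\Gamma-h)+Z(\Gamma-u-v).\tag{2}$$

## 3 Properties of Bounding Rules

Two links with a common node are *alike* if both enter it or both leave it, and *opposed* otherwise. The following fact is known [4, 5], and its first half is the convex marginal return property of [2]. We include the short proof.

**Claim 3.1** *Every $f\in\mathcal F$ has increasing differences in the capacities of two alike links, and decreasing differences in the capacities of two opposed links.*

**Proof:** Let the links be $e$ and $g$. Give each a lower value $L$ and a higher value $H$, and fix all other capacities.

If the links are alike, take optimal flows $x$ at $(L,L)$ and $y$ at $(H,H)$. If $y_e\le x_e$ or $y_g\le x_g$, these flows are feasible at $(H,L)$ and $(L,H)$ in some order. Otherwise decompose $y-x$ into simple cycle flows that agree with it in sign, and let $z$ be the sum of those through $e$. None of them uses $g$, since it would enter the common node twice or leave it twice. Thus $x+z$ is feasible at $(H,L)$ and $y-z$ at $(L,H)$. In each case,
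$$f(H,L)+f(L,H)\le f(L,L)+f(H,H).$$

If the links are opposed, take $x$ optimal at $(H,L)$ and $y$ optimal at $(L,H)$. If $x_e\le y_e$ or $y_g\le x_g$, they are feasible at $(L,L)$ and $(H,H)$ in some order. Otherwise the same construction makes $x+z$ feasible at $(L,L)$ and $y-z$ at $(H,H)$. This gives the reverse inequality. □

Links without a common node behave differently. The surrounding network may put them in series or in parallel, and these arrangements respond to dependence in opposite ways. A rule must be safe for both.

For a matching $M$ of $\Gamma$, put
$$\chi_M(\phi)=\prod_{(e,t)\in M}\mathbf 1[\phi_e\ge a_{e,t}].$$

**Theorem 3.2** *Every signed rule satisfies*
$$\mu(\chi_M)=\prod_{(e,t)\in M}p_{e,t}\qquad\text{for every matching }M\text{ of }\Gamma.\tag{3}$$
*Equivalently, $\mu$ and $\pi$ have the same joint marginal on any set of node-disjoint links.*

**Proof:** Let $M=\{(e_1,t_1),\dots,(e_k,t_k)\}$, and use induction on $\sum t_i$. For $k\le1$, (3) follows from the marginal condition. For $k\ge2$, set
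$$a_i=a_{e_i,t_i},\qquad \delta_i=a_i-a_{e_i,t_i-1},\qquad d_i=(a_i-\phi_{e_i})^+,\qquad \delta=\max\{\delta_1,\delta_2\}.$$
Consider the functions
$$f_1=\max\{d_1,\dots,d_k\},\qquad f_2=\max\{0,\ d_1+d_2-\delta,\ d_3,\dots,d_k\}.$$

We first show that both belong to $\mathcal F$ up to an additive constant. Let $A=\sum a_i$. A *station* for $e_i$ has a new entrance node and a new exit node. Fixed links of capacity $a_i$ lead from the entrance to the initial node of $e_i$, and from the terminal node of $e_i$ to the exit. A bypass of capacity $A-a_i$ leads directly from entrance to exit. The station can carry $A-d_i$ units.

Join the stations in series, and close the ring by a link of capacity $A$ and cost $-1$. Give the links of $R$ other than $e_1,\dots,e_k$ cost 2. All other costs and all supplies are zero. Every simple directed cycle through a link of cost 2 has positive cost, so an optimal flow avoids those links. Since the $e_i$ are node-disjoint, the stations have no unintended connections. The optimal value is $f_1-A$.

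To obtain $f_2-A$, let $e_1$ and $e_2$ share an entrance and an exit, with one bypass of capacity $A+\delta-a_1-a_2$.

Both functions depend only on the numbers $\min\{\phi_{e_i},a_i\}$. Each is therefore a linear combination of $\chi_M$ and of functions $\chi_{M'}$ covered by the induction hypothesis. The coefficient of $\chi_M$ is the $k$-fold difference formed by taking, for each $i$, the value at $d_i=0$ minus the value at $d_i=\delta_i$. To compute it, use
$$\max\{0,y_1,\dots,y_j\}=\int_0^\infty\Big(1-\prod_i\mathbf 1[y_i\le s]\Big)\,ds.$$
For $s\ge0$, the difference of $\mathbf 1[d_i\le s]$ is $\mathbf 1[s<\delta_i]$. The double difference of $\mathbf 1[d_1+d_2-\delta\le s]$ is $-\mathbf 1[s<\min\{\delta_1,\delta_2\}]$. With $\gamma=\min_i\delta_i>0$, the coefficient is thus $-\gamma$ in $f_1$ and $+\gamma$ in $f_2$.

By (1) and the induction hypothesis, both $\gamma(\mu-\pi)(\chi_M)$ and its negative are nonnegative. This proves (3). The last statement holds because the $\chi_M$ on a given set of node-disjoint links span all functions of their capacities. □

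Call a statement true for *generic* $p$ if it holds outside the zero set of some nonzero polynomial in the $p_{e,t}$.

**Theorem 3.3** *For every $p$ and every set $S$ of node-disjoint links, $N^\pm\ge\prod_{e\in S}(r_e+1)$. For generic $p$, $N^\pm\ge Z$.*

**Proof:** The first statement is immediate from Theorem 3.2. For the second, let $T\subseteq\Omega$ have fewer than $Z$ elements. There are numbers $c_M$, not all zero, such that $\sum_Mc_M\chi_M$ vanishes on $T$. If a signed rule is supported on $T$, then (3) gives
$$\sum_Mc_M\prod_{(e,t)\in M}p_{e,t}=0.$$
Distinct matchings give distinct monomials, so the left side is a nonzero polynomial. Take the product of these polynomials over the finitely many sets $T$. □

The next three propositions examine the hypotheses of the lower bound. First, much of it survives for probabilities with polynomially many digits. The argument uses random weights in the manner of the isolation lemma [12].

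**Proposition 3.4** *Let $\Gamma$ be bipartite and all $r_e=1$. There are probabilities $p_{e,1}=2^{-mw_e}$, with integers $1\le w_e\le3(m+1)^2$, for which $N\ge2^{-n}Z$.*

**Proof:** The matchings are the vertices of the polytope defined by $x\ge0$ and $\sum_{e\ni v}x_e\le1$ for all $v$ [14]. A face is determined by its tight node constraints and by the set $Y$ of coordinates not identically zero on it. Its dimension is at least $|Y|-n$. Hence at most $2^n(m+1)^{2n}$ faces have dimension $n$.

Choose the $w_e$ independently and uniformly in the stated range. The function $wx$ is constant on a given $n$-dimensional face with probability at most $(3(m+1)^2)^{-n}$. We can therefore fix $w$ so that it is constant on no face of dimension $n$ or more. The maximum weight matchings within any set of links are the vertices of a face on which $wx$ is constant. There are at most $2^n$ of them, since a $d$-dimensional affine space contains at most $2^d$ zero-one vectors.

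Let $\mu$ be a rule, and identify a scenario with its set of high links. Each matching $M$ has maximum weight within some scenario of the rule that contains it. Otherwise every such scenario contains a heavier matching, and (3) gives
$$2^{-mw(M)}\le\sum_{w(M')>w(M)}2^{-mw(M')}\le(Z-1)\,2^{-m}\,2^{-mw(M)}.$$
This contradicts $Z\le2^m$. Thus $Z\le2^nN$. □

Second, the freedom to add fixed links is not needed in a complete transportation problem.

**Proposition 3.5** *Let $R$ have one link $s_i\to t_j$ for all $1\le i,j\le q$, where $q\ge4$, with capacities in $\{1,2\}$. Theorems 3.2 and 3.3 remain true if (1) is required only for the network $R$ itself, with arbitrary costs and supplies.*

**Proof:** It suffices to realize $f_1$ and $f_2$, up to constants, for the links $s_i\to t_i$, $i\le k$. Here $d_i=2-\phi_{e_i}$ and $\delta=1$. In each case we select a subgraph with a base flow, and take the supplies of that flow. One link of the subgraph has cost $-1$ and its other links have cost zero. Links outside it have cost 2. They carry no flow at an optimum, as is seen by decomposing the difference from the base flow into cycles.

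For $f_1$, use the cycle $s_1\to t_1\leftarrow s_2\to\cdots\to t_k\leftarrow s_1$, with base flow 1 and cost $-1$ on its first link. The largest amount that can be pushed around it is $1-f_1$.

For $f_2$ with $k\ge3$, use the path $s_3\to t_3\leftarrow s_4\to\cdots\to t_k$ with base flow 1. For $k=2$, use instead $s_3\to t_4\leftarrow s_4\to t_3$ with base flows $0,1,0$. Give the first link cost $-1$, and call the last node $t$. Add the two return paths $t\leftarrow s_i\to t_i\leftarrow s_3$, $i=1,2$, with base flow 1. The largest amount that can be pushed is
$$\min\{1,\ 2-d_1-d_2,\ 1-d_3,\dots,1-d_k\}=1-f_2.\qquad\square$$

Third, rounding the probabilities, as in [2], does not remove the exponential dependence on $\nu$, provided the original and rounded probabilities stay away from 0 and 1.

**Proposition 3.6** *Let all $r_e=1$. Let $\mu$ be any probability distribution on $\Omega$ satisfying (1), and let $q_e$ be the probability under $\mu$ that $e$ is high. For every set $S$ of node-disjoint links, the size of $\mu$ is at least $\prod_{e\in S}p_{e,1}^{-q_e}$.*

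**Proof:** Let $\gamma=\min_e(a_{e,1}-a_{e,0})$. For nonempty $S'\subseteq S$, build the ring for $f_1$ on $S'$ with thresholds $a_{e,0}+\gamma$. Then (1) gives $\mu(\text{all of }S'\text{ is high})\le\prod_{e\in S'}p_{e,1}$. Hence $\mu(\phi)$ is at most the product of $p_{e,1}$ over the links of $S$ that are high in $\phi$. The entropy of $\mu$ is therefore at least $\sum_{e\in S}q_e\log(1/p_{e,1})$. It is also at most the logarithm of the size. □

## 4 Upper Bounds with Few Scenarios

Grouping settles all the links at a node at once. Our basic step settles them only in part. The capacities remain independent in each resulting branch, so the next step can be taken at another node.

Fix a node $v$, and let $U$ be uniform on $(0,1)$. For each link $e$ at $v$, choose a step function $\psi_e$ such that $\psi_e(U)$ is distributed as $\Phi_e$. Take $\psi_e$ nondecreasing if $e$ leaves $v$, and nonincreasing if $e$ enters $v$. Its jumps correspond to the edges $(e,t)$. Each edge of $\Gamma$ at $v$ thereby has a *position* in $(0,1)$.

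**Definition:** To *cut* $v$ at an edge of position $\alpha$ is to form two product distributions $\pi_0$ and $\pi_1$. Each link $e$ at $v$ has the distribution of $\psi_e(U)$ given $U<\alpha$ in $\pi_0$, and given $U>\alpha$ in $\pi_1$. The other links are unchanged.

Among the edges at $v$, the multigraph $\Gamma_0$ of $\pi_0$ keeps those with position below $\alpha$, and $\Gamma_1$ keeps those with position above $\alpha$. The chosen edge belongs to neither.

The following is a two-branch form of the Lorentz–Tchen rearrangement inequality [9, 15].

**Claim 4.1** *The mixture $\alpha\pi_0+(1-\alpha)\pi_1$ is a rule for $\pi$. Consequently $N(\pi)\le N(\pi_0)+N(\pi_1)$.*

**Proof:** The marginals are preserved by construction. Let $G(s)$ be the expectation of $f$ when each link at $v$ independently uses its $\pi_1$ distribution with probability $s$, and its $\pi_0$ distribution otherwise.

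By Claim 3.1, substituting $\phi_e=\psi_e(y_e)$ makes $f$ have increasing differences in every pair of the variables $y_e$. Now $G''(s)$ is a sum, over ordered pairs of distinct links at $v$, of expected double differences between arguments below and above $\alpha$. Thus $G$ is convex, and
$$\pi(f)=G(1-\alpha)\le\alpha G(0)+(1-\alpha)G(1)=\alpha\pi_0(f)+(1-\alpha)\pi_1(f).$$
Replacing each $\pi_i$ by a smallest rule for it proves the second statement. □

**Theorem 4.2** *If $\Gamma$ is a forest after parallel edges are merged, then $N\le Z$ for all $p$. Hence $N=N^\pm=Z$ for generic $p$.*

**Proof:** Use induction on the number of edges. With no edges, $N=Z=1$. Otherwise choose a node $w$ with exactly one neighbor $v$, and cut $v$ at an edge $vw$. By (2),
$$Z(\Gamma_0)+Z(\Gamma_1)\le Z(\Gamma)+Z(\Gamma-v)-Z(\Gamma-v-w).$$
The last two terms cancel because $w$ is isolated in $\Gamma-v$. Apply Claim 4.1 and Theorem 3.3. □

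In general, the loss in a cut comes from the matchings that miss $v$, since they are counted in both branches. We should therefore cut a node that few matchings miss. Put
$$\lambda=\max_v\frac{Z(\Gamma)}{Z(\Gamma-v)}.$$
Let $\rho=1$ if $\Gamma$ is bipartite. Otherwise let $\rho$ be the largest number of edges joining two nodes. The next proof uses the alternating path exchange familiar from monomer-dimer theory [6].

**Claim 4.3** *If $\Gamma$ has an edge, then $\lambda\ge2$ and $Z\le(\rho\lambda^2)^\tau$.*

**Proof:** For an edge $vw$, adding that edge maps the matchings that miss both ends injectively to those that cover both. It follows that $Z(\Gamma-v)+Z(\Gamma-w)\le Z$, so $\lambda\ge2$.

Now let $v$ have maximum degree $\Delta$, and put $q=Z(\Gamma-v)/Z\ge1/\lambda$. Count the triples $(h,M_1,M_2)$ in which $h=vw$ is an edge, $M_1$ is a matching missing $v$, and $M_2$ is a matching missing $w$. There are at least $\Delta qZ^2/\lambda$ such triples.

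The component $P$ of $M_1\triangle M_2$ containing $v$ is a path starting at $v$, possibly without edges. The node $w$ can lie on $P$ only as its other end. Put $M_i'=M_i\triangle P$. These are matchings with the same symmetric difference as before, and $M_2'$ misses $v$.

1. Suppose $w\notin P$. Map the triple to $(M_1',M_2'+h)$, a pair of matchings of which the second covers $v$. This pair determines $h$, then $P$, and then the triple. There are at most $(1-q)Z^2$ such triples.

2. Suppose $w\in P$. Then $P$ begins in $M_2$ and ends in $M_1$, so $P+h$ is an odd cycle. This case does not occur in a bipartite graph. The pair $(M_1',M_2')$ determines $P$, $w$, $M_1$ and $M_2$, leaving at most $\rho$ choices of $h$. Since $M_1'$ covers $v$ and $M_2'$ misses it, there are at most $\rho q(1-q)Z^2$ such triples.

Thus $\Delta q/\lambda\le(1-q)(1+\rho q)\le\rho(1-q^2)$. It follows that
$$\Delta\le\rho\lambda(1/q-q)\le\rho(\lambda^2-1).$$
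A matching is determined by choosing at most one edge at each node of a vertex cover. Hence $Z\le(1+\Delta)^\tau\le(\rho\lambda^2)^\tau$. □

**Theorem 4.4** *For every $R$ and all $p$,*
$$N\le(64\rho^{3/2})^\tau Z.$$
*In particular, $N\le64^\tau Z$ if $\Gamma$ is bipartite or has no parallel edges.*

**Proof:** Choose a node $v$ attaining $\lambda$. Give each edge $vw$ the weight $Z(\Gamma-v-w)$, and cut at a weighted median of the positions. By (2), for $i=0,1$,
$$Z(\Gamma_i)\le Z(\Gamma-v)+\tfrac12\big(Z(\Gamma)-Z(\Gamma-v)\big)=\tfrac12\Big(1+\frac1\lambda\Big)Z(\Gamma).\tag{4}$$
Repeat in each branch until no edge is left. By Claim 4.1, the leaves of the resulting binary tree form a rule. It remains to bound the depth of the tree.

Keep $\tau$ and $\rho$ at their original values, with which Claim 4.3 holds for all the subgraphs that occur. Using logarithms to base 2, put
$$\ell(s)=\log(1+2^{-s}),\qquad s(x)=\max\Big\{1,\frac{x-\tau\log\rho}{2\tau}\Big\},\qquad I(L)=\int_0^L\frac{dx}{1-\ell(s(x))}.$$
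Let $L$ be the logarithm of the current number of matchings. Claim 4.3 gives $\lambda\ge2^{s(L)}$, so by (4) a cut lowers $L$ by at least $1-\ell(s(L))$. The integrand is nonincreasing, so the cut lowers $I(L)$ by at least 1. The depth is therefore at most
$$I(\log Z)\le\log Z+\theta(1)(2\tau+\tau\log\rho)+2\tau\int_1^\infty\theta(s)\,ds,\qquad\theta=\frac{\ell}{1-\ell}.$$

The function $\theta$ is convex on $[1,\infty)$, being an increasing convex function of the convex function $\ell$. Its values at $1,2,3,4$ are below $1.41$, $0.475$, $0.205$ and $0.096$. Also,
$$\sum_{j\ge5}\theta(j)\le\frac1{16\,(1-\ell(5))\ln2}<0.095.$$
The trapezoid rule now gives $\int_1^\infty\theta<1.58$. The depth is thus at most $\log Z+6\tau+\frac32\tau\log\rho$. □

We next show that the lower bound $Z$ is attained on every graph. Fix a link $e$ with ends $u,v$, and let $D$ be the set of links disjoint from it. Obtain $\phi^*$ from $\phi$ by setting the other links that are alike to $e$ to their highest values, and those opposed to $e$ to their lowest values. If $\xi$ is obtained from $\phi$ by lowering the capacity of $e$, then Claim 3.1 gives
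$$f(\phi)\le f(\xi)+f(\phi^*)-f(\xi^*).\tag{5}$$
Using the opposite extremes in $\phi^*$ reverses the inequality. Both versions hold with equality for every function of a single capacity.

**Theorem 4.5** *For every $R$ and every choice of capacity values, there is a nonempty open set of vectors $p$ on which $N=N^\pm=Z$.*

**Proof:** Write $\sigma\preceq\mu$ if $\sigma$ and $\mu$ have the same marginals and $\sigma(f)\le\mu(f)$ on $\mathcal F$. Call a product distribution of full support *stable* if every nearby distribution $\sigma$, product or not, satisfies $\sigma\preceq\mu$ for some probability distribution $\mu$ of size at most $Z$.

We prove that there is a product distribution whose marginal on every set of links is stable for the instance formed by those links. Theorem 3.3 then completes the proof. Use induction on the number of edges of $\Gamma$, the case of no edges being trivial.

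Delete the highest value of a random link $e$ with ends $u,v$. This gives a scenario set $\Omega'$ and removes one edge $h$. Let $\pi'$ be supplied by the induction hypothesis. Form $\pi^\varepsilon$ by giving the deleted value probability $\varepsilon$ and multiplying the other probabilities of $e$ by $1-\varepsilon$.

Sets of links not containing $e$ are unaffected. It suffices to show that the marginal on each of the finitely many other sets is stable for all small $\varepsilon>0$. The argument is the same for each set, so we write it for the set of all links.

Given $\sigma$, apply (5) to each scenario $\phi$ in which $e$ is highest, with $\xi$ one level lower. That is, replace the mass $\sigma(\phi)$ at $\phi$ by the same mass at $\xi$ and at $\phi^*$, and by its negative at $\xi^*$. This gives
$$\sigma\preceq(1-\eta)\sigma'+\eta\sigma'',$$
where $\eta$ is the probability under $\sigma$ that $e$ is highest. Here $\sigma'$ has total weight 1 and is supported on $\Omega'$. The distribution $\sigma''$ is supported on the points $\phi^*$ with $e$ highest, so it may be regarded as a distribution of the capacities in $D$.

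For $\sigma=\pi^\varepsilon$, we have $\sigma'=\pi'+O(\varepsilon)$, and $\sigma''$ is the marginal of $\pi'$ on $D$. Fix $\varepsilon$ so small that $\sigma'$ is positive and lies in an open neighborhood witnessing the stability of $\pi'$. Both $\sigma'$ and $\sigma''$ depend continuously on $\sigma$. For $\sigma$ near $\pi^\varepsilon$, the induction hypothesis therefore replaces them by probability distributions of sizes at most $Z(\Gamma-h)$ and $Z(\Gamma-u-v)$. By (2), these sizes add up to $Z$. □

If negative weights are accepted, (5) gives a smaller factor than Theorem 4.4, with no dependence on $\rho$.

**Theorem 4.6** *Let $r=\min_er_e$. For every $R$ and all $p$,*
$$N^\pm\le W(R):=\sum_S\prod_{e\in S}(r_e+1)\le(1+1/r)^\nu Z,$$
*where $S$ ranges over the sets of node-disjoint links.*

**Proof:** We construct both an upper and a lower bounding formula of size at most $W(R)$, each exact for functions of one capacity. Use induction on the number of links. With no links, one evaluation is exact.

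In (5), give $e$ its lowest value in $\xi$, and take expectations. The right side becomes one expectation over the links of $R-e$, plus a linear combination of $r_e+1$ expectations over the links of $D$. Replace each by its upper or lower formula, according to the sign of its coefficient. The size is at most
$$W(R-e)+(r_e+1)W(D)=W(R).$$
The reversed form of (5) gives the lower formula in the same way. Every step is exact for functions of one capacity. The last inequality follows from $Z=\sum_S\prod_{e\in S}r_e$. □

For a fixed graph and generic probabilities, it follows that $N^\pm/Z\to1$ as $r\to\infty$.

Equal probabilities lie at the other extreme from generic ones, and there the first bound of Theorem 3.3 can be attained.

**Theorem 4.7** *Suppose that every link of $R$ goes from a set of sources to a disjoint set of sinks. Suppose also that all links have $r+1$ values, with $p_{e,t}$ independent of $e$. Then*
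$$N=N^\pm=(r+1)^\nu.$$

**Proof:** Theorem 3.3 gives the lower bound. By König's theorem [14], some $\nu$ nodes meet all the links. At any one of them, all the functions $\psi_e$ jump at the same $r$ positions. Thus $r$ cuts produce $r+1$ branches in which the links at that node are fixed and the others are unchanged. Treat the $\nu$ nodes in turn and apply Claim 4.1. □

## 5 Examples

Consider the links $s_1\to t_1$, $s_2\to t_1$ and $s_2\to t_2$, which are high with probabilities $0.5$, $0.4$ and $0.7$. There are eight scenarios. Grouping by sources or by sinks, without rounding, leaves six. Theorem 4.2 first cuts $t_1$ at the link from $s_1$, and yields the five scenarios in Table 1, as many as there are matchings.

| Scenario | LLL | LLH | HLL | HHL | HHH |
|---|---|---|---|---|---|
| Weight | 0.15 | 0.35 | 0.10 | 0.05 | 0.35 |

Table 1: A rule valid in every network containing the three links.

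Table 2 gives counts for larger graphs with generic two-point capacities. Without rounding, a group of $d$ links takes $d+1$ joint values. The last column is a lower bound in every row. It is the exact minimum in the first row, and is attained on an open set of probabilities in the other two.

| Random links | All scenarios | Grouping by initial node | $Z$ |
|---|---|---|---|
| Path with 10 sources, two links each | $2^{20}$ | 59,049 | 17,711 |
| Complete $5\times5$ transportation problem | $2^{25}$ | 7,776 | 1,546 |
| Complete acyclic network on 10 nodes | $2^{45}$ | 3,628,800 | 9,496 |

Table 2: Numbers of scenarios.

On the complete graph with $n$ nodes, no other grouping by nodes does better than $n!$. Assigning each link to one of its ends gives group sizes that form a tournament score sequence. Such a sequence is majorized by $(n-1,\dots,1,0)$ [8], so concavity of the logarithm gives $\prod_v(1+d_v)\ge n!$. In contrast,
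$$Z=\sum_k\binom n{2k}(2k-1)!!\le2^n\sqrt{n!},$$
so Theorem 4.4 gives $N\le128^n\sqrt{n!}$. The term $k=\lfloor n/2\rfloor$ and Theorem 3.3 show that, for generic probabilities, this is sharp up to a factor exponential in $n$.

The 105-link transportation problem of [2] has a perfect matching. It joins sources $1,\dots,15$ to sinks $1,2,4,3,9,7,10,5,6,8,11,12,13,14,15$, in that order. By Theorem 3.3, no rule for its two-point capacities has fewer than the $2^{15}$ scenarios used there. By Theorem 4.7, that number would be the exact minimum if all its links had the same probabilities.

Finally, the inequality $N\le Z$ can fail. Take a directed triangle whose capacities equal 1 with probability $0.4$ and 0 otherwise, so that $Z=4$. Any two of its links can be closed into a directed cycle by a fixed link, and all three form a directed cycle. Giving such a cycle negative cost shows that, under a rule, each pair is high with probability at most $0.16$, and all three with probability at most $0.064$.

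Each link is then the only high link with probability at least $0.08$, which accounts for three scenarios. The expected number of high links is $1.2$. A single further scenario would thus have two high links and weight $0.2$, or three high links and weight $0.1$. Both are excluded, so $N\ge5$.

## 6 Conclusion

A bound that preserves the marginals and is valid for every surrounding network must preserve independence on every matching. For generic probabilities, the number of matchings is therefore a lower bound on its size. This lower bound is exact on forests, and is attained on an open set of probabilities for every graph. When $\Gamma$ is bipartite or simple, it is always met within a factor of 64 per node of a vertex cover.

These results concern the size of a bound. They do not compare the numerical accuracy of different rules, and they do not limit bounds that adapt to the network data or evaluate outside $\Omega$. The constant 64 has not been optimized. The triangle shows that some excess over $Z$ can be necessary, and it remains open whether $N\le Z$ holds for all probabilities on every bipartite graph.
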